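# The Sample Cost of Zero Bound Violation in Compositional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that faces many reward functions in one environment can exploit the relations among their optimal values. Adamczyk et al. (2023) collected such inequalities in a Transfer Library and trained agents to avoid violating them. We ask what it costs for learned values to obey these inequalities exactly, for all rewards at once. Without this requirement, $\mathrm{poly}(1/\varepsilon)$ simulator calls estimate an optimal value to within $\varepsilon$, whatever the number of states. With it, we show that the cost is $\exp(\Theta(\log^2(1/\varepsilon)))$. This holds in standard RL and at every temperature of entropy-regularized RL, even when each task chooses its own samples. The OR bound alone behaves differently. In standard RL with a shared batch of experience it already forces the full cost, and we find the exact leading constant in the exponent. Its cost becomes polynomial if we allow either task-dependent sampling or entropy regularization.

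## 1 Introduction

Reinforcement learning (RL) needs a great deal of data, so it is attractive to reuse experience across tasks. When tasks differ only in their rewards, their optimal values constrain one another. The value of a maximum of rewards is at least the maximum of the values, and the value of a mixture is at most the mixture of the values. Adamczyk et al. (2023) derived a general family of such bounds, which they call the Transfer Library.

These bounds concern exact values. For learned values, the same authors give versions with a slack proportional to the estimation error. They also track the *bound violation* during training, and use clipping to drive it to zero on an OR composition.

This suggests a question. Can the slack be removed altogether, so that a learner never violates the bounds on any tasks? If so, how much more data does it need?

Solving an empirical MDP achieves zero violation, since the resulting estimates are exact values of some environment. But the inequalities do not require a learner to build a model, and the most efficient known planners for large state spaces do not build one. We determine the cost of the inequalities themselves.

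**Main contributions**

- Upper and lower bounds, of the same order in the exponent, on the cost of obeying the whole library, in standard and entropy-regularized RL.
- The exact leading exponent for obeying a single bound from a shared batch in standard RL.
- Two polynomial-cost estimators that never violate the OR and AND bounds. One uses task-dependent sampling and the other uses entropy regularization.

## 2 Background

We consider finite MDPs with dynamics $p$, discount $\gamma\in(0,1)$, at least two actions, and rewards $r:\mathcal S\times\mathcal A\to[-1,1]$. Given a known prior policy $\pi_0$ and an inverse temperature $\beta$, the optimal values satisfy

$$Q_r(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p}V_r(s'),\qquad V_r(s)=\tfrac1\beta\log\mathbb E_{a\sim\pi_0}e^{\beta Q_r(s,a)}.$$

Standard RL is the case $\beta=\infty$, where $V_r(s)=\max_aQ_r(s,a)$. We write

$$H=\frac1{1-\gamma},\qquad \lambda=\log\frac1\gamma,\qquad \ell=\log\frac1\varepsilon .$$

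Asymptotic statements refer to $\varepsilon\to0$ with $\gamma$, $\beta$ and $|\mathcal A|$ fixed. The number of states is unrestricted.

To compare estimates across tasks, we let all tasks share one source of randomness, the *tape*. It contains the learner's random numbers and, for each $(s,a)$, a list of independent successors drawn from $p(\cdot|s,a)$. A *call* $(s,a,i)$ returns $r(s,a)$ and the $i$-th successor in that list.

**Definition 2.1.** An **estimator** makes calls and outputs $\hat Q(r)\in[-H,H]$ for a given pair $(s_0,a_0)$. It has **error** $\varepsilon$ and **cost** $n$ if, for every MDP and reward, $\mathbb E|\hat Q(r)-Q_r(s_0,a_0)|\le\varepsilon$ and the expected number of calls is at most $n$. It is a **batch** estimator if its choice of calls ignores the rewards.

A batch estimator collects experience once and relabels it for each new task, as in zero-shot transfer.

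**Definition 2.2.** An estimator is **fully consistent** if, on every tape, $\hat Q$ obeys each bound of the form $Q_{F(r^{(1)},\dots,r^{(M)})}\ge F(Q_{r^{(1)}},\dots,Q_{r^{(M)}})$, or its reverse, that is valid in all MDPs. It is **OR-consistent** or **mixture-consistent** if, on every tape and for all $r,r'$ and $\alpha\in[0,1]$, it obeys respectively

$$\hat Q(\max\{r,r'\})\ge\max\{\hat Q(r),\hat Q(r')\},\qquad \hat Q(\alpha r+(1-\alpha)r')\le\alpha\hat Q(r)+(1-\alpha)\hat Q(r').$$

Both displayed bounds belong to the library for every $\beta$. The first says exactly that $\hat Q$ is nondecreasing in $r$, and so does the AND bound. The second says that $\hat Q$ is convex.

## 3 Previous Work

Haarnoja et al. (2018) proved the mixture bound in entropy-regularized RL, and Nangue Tasse et al. (2020) treated Boolean composition of goal-based tasks. Adamczyk et al. (2023) gave the general library. Kim et al. (2022) and Adamczyk et al. (2023, 2024) impose value bounds during training. These works do not address the samples needed to satisfy the bounds for all tasks.

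Planning at a cost independent of the number of states goes back to the sparse sampling algorithm of Kearns et al. (2002), whose cost is quasi-polynomial in $1/\varepsilon$. Beck et al. (2025, Theorem 1.1 and Corollary 4.2) achieve root-mean-square error $\varepsilon$ in standard RL with $C\varepsilon^{-C}$ calls, for any fixed discount and finite action set. Theirs is a batch method. Grill et al. (2019) and Meunier et al. (2025) give polynomial bounds with entropy regularization. See also Syed and Wang (2023) on nested expectations, and Belomestny (2026) on minimax rates under regularity assumptions. These results impose no relation between the estimates for different rewards.

Lower bounds are known for the specific method of sampled scenario trees (Reaiche, 2016). Ours assume only that the output obeys an inequality. We know of no earlier result of this kind, nor of an earlier polynomial-cost planner that is monotone in the reward.

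We borrow several tools. The lower bounds use maximization bias (Thrun and Schwartz, 1993), reward shaping (Ng et al., 1999) and the differentiation formula of Russo (1981). One estimator uses the recursive median (Rousseeuw and Bassett, 1990), analysed by amplification as in Valiant (1984). The other uses Bernoulli-factory and Poisson-product ideas (Keane and O'Brien, 1994; Beskos et al., 2006).

## 4 Standard RL

### 4.1 Learning from a Shared Batch

We begin with the benchmark, which is essentially due to Kearns et al. (2002). All proofs are in the Supplementary Material.

**Lemma 4.1 (Sparse Sampling).** *For every $\beta\in(0,\infty]$ there is a fully consistent batch estimator with error $\varepsilon$ and*

$$\log n\le \ell^2/\lambda+O(\ell\log\ell).$$

In standard RL, a single bound from the library already forces this cost.

**Theorem 4.2 (Cost of One Bound).** *Let $\beta=\infty$. Suppose a batch estimator with error $\varepsilon$ satisfies one of the following:*

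1. *it is OR-consistent;*
2. *more generally, $\mathbb E\sup_{r\le r'}\big(\hat Q(r)-\hat Q(r')\big)\le\varepsilon$ in every MDP;*
3. *it is mixture-consistent and $|\mathcal A|\ge4$.*

*Then*

$$\log n\ge \ell^2/\lambda-O(\ell\log\ell).$$

The mechanism is a tie between two actions. Erasing the rewards behind either action leaves the true value unchanged. The OR bound forces the estimate for the intact task above the estimates for both erased tasks. To avoid a large bias, those two estimates must be tightly concentrated, which requires many successors. This happens at every depth, and the requirements multiply.

Condition 2 shows that the obstacle survives approximation. Applying it with the larger of the error and the violation in place of $\varepsilon$, any polynomial-cost batch estimator has an expected worst violation of at least $e^{-O(\sqrt\ell)}$ in some MDP. This exceeds every fixed positive power of its error.

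### 4.2 Generalization to Task-Dependent Sampling

The batch assumption in Theorem 4.2 cannot be dropped.

**Theorem 4.3 (OR with Task-Dependent Sampling).** *There is an OR-consistent estimator with error $\varepsilon$ and cost at most $C\varepsilon^{-C}$, where $C$ depends only on $\gamma$ and $|\mathcal A|$. This holds for every $\beta\in(0,\infty]$.*

We replace each average over successors by a recursive median of randomly shifted values. An average depends on all its inputs. A recursive median can be computed exactly while most inputs are known only coarsely. The estimator is therefore one monotone function of a very large sample, of which each task reads a small part.

## 5 Entropy-Regularized RL

### 5.1 Learning from a Shared Batch

With regularization, both tied actions contribute to the value, and the argument behind Theorem 4.2 fails. So does its conclusion.

**Theorem 5.1 (OR with Regularization).** *Let $\beta<\infty$. There is an OR-consistent batch estimator with error $\varepsilon$ and cost at most $C\varepsilon^{-C}$, where $C$ depends only on $\beta$, $\gamma$ and $|\mathcal A|$.*

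### 5.2 Generalization to the Whole Library

One might hope that regularization and task-dependent sampling together make the whole library affordable. Our main result rules this out.

Let $t$ be uniform on $[-1,1]$, and set $\kappa=\mathbb E[t\tanh(\beta t/4)]>0$. For $\beta=\infty$ this gives $\kappa=1/2$.

**Theorem 5.2 (Cost of the Library).** *Let $\beta\in(0,\infty]$. Every estimator with error $\varepsilon$ that is both OR-consistent and mixture-consistent satisfies*

$$\log n\ge\big(\kappa/12-o(1)\big)\,\ell^2/\lambda .$$

*Hence the least cost of a fully consistent estimator is $\exp(\Theta(\ell^2))$.*

The proof treats the gradient of $\hat Q$ as a flow through the environment. Monotonicity makes the flow nonnegative, and accuracy makes it follow the better action. By convexity, a flow concentrated on a few successors can switch between actions only at the price of a large bias. The flow must therefore spread at every depth, and it can end only at rewards that were read.

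| Requirement | Standard, batch | Standard, task-dependent | Regularized, either |
|---|---|---|---|
| None | polynomial | polynomial | polynomial |
| OR and AND | $e^{(1+o(1))\ell^2/\lambda}$ | polynomial | polynomial |
| Whole library | $e^{(1+o(1))\ell^2/\lambda}$ | $e^{\Theta(\ell^2)}$ | $e^{\Theta(\ell^2)}$ |

**Table 1: Cost of zero bound violation.** The first row is the known baseline.

## 6 Discussion

Every true value function obeys the Transfer Library, yet requiring the same of an estimator raises its cost from polynomial to quasi-polynomial. Our lower bounds hold even if the dynamics are known, since the proofs count only the rewards that are read.

The results concern large state spaces and consistency over all tasks. In a small state space, solving the empirical MDP is cheap. For $K$ tasks fixed in advance, one can take medians of $O(\log(K/\varepsilon))$ unconstrained runs and project onto the constraints in the maximum norm. Clipping on a few compositions is therefore unaffected. The cost falls on agents meant to give coherent values for arbitrary new rewards.

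We have not determined the leading constant in Theorem 5.2, or the cost of mixture-consistency alone outside the setting of Theorem 4.2. The exponents of our polynomial estimators are not optimized, and we make no claim about their practical performance.

---

# Supplementary Material

## A Proofs for Standard RL

### A.1 Sampled Trees and Lemma 4.1

This subsection applies to every $\beta$. Take an MDP with rewards in $[-1,1]$ on any state space. Build a tree from $s_0$ by drawing $m_j$ independent successors for each action at each node of depth $j<D$.

Regard the tree as an MDP. Each action moves to a uniformly random child drawn for it, the leaves are absorbing, and nodes inherit the rewards and priors of their states. Let $Q^{\rm tree}$ be its optimal value at $(s_0,a_0)$.

**Lemma A.1.** *We have*

$$\mathbb E|Q^{\rm tree}-Q_r(s_0,a_0)|\le\sum_{j<D}\gamma^jH\sqrt{|\mathcal A|/m_j}+2H\gamma^D.$$

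*The last term may be omitted if the states at depth $D$ are absorbing.*

*Proof.* Let $e_j$ be the supremum, over states, of the expected value of $\max_a|Q^{\rm tree}-Q_r|$ at a depth-$j$ node carrying that state. The map from $Q$ to $V$ is 1-Lipschitz in the maximum norm. Each action value at depth $j<D$ therefore has bias at most $\gamma e_{j+1}$, and it has variance at most $H^2/m_j$. So $e_j\le H\sqrt{|\mathcal A|/m_j}+\gamma e_{j+1}$. Finally $e_D\le2H$, with $e_D=0$ in the absorbing case. ∎

*Proof of Lemma 4.1.* Take $D=\lceil\log(4H/\varepsilon)/\lambda\rceil$ and $m_j=\lceil|\mathcal A|(2DH\gamma^j/\varepsilon)^2\rceil$. The error is at most $\varepsilon$. The cost is at most $(D+1)|\mathcal A|^{D+1}\prod_jm_j$, and $\log m_j\le2(\ell-j\lambda)+O(\log\ell)$. Summing gives the stated bound. The estimates are exact values of an MDP whose dynamics do not depend on $r$, so they are fully consistent. ∎

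**The hard environment.** Both lower bounds use a tree of depth $h+2$, where $h=O(\ell)$. There are two actions $a=\pm1$ with a uniform prior. Further actions can be copies that share the prior mass. Each action leads uniformly to one of its own $b=\lceil2H^4/\varepsilon^2\rceil$ children, and the leaves are absorbing with zero reward. The tree has $e^{O(\ell^2)}$ nodes. We write $\mathrm{ch}(v,a)$ and $\mathrm{ch}(v)$ for sets of children, and $|v|$ for depth.

Rewards are generated from the top down. Each node has a random *type* that determines its rewards. Given its type, its children's types are independent, and identically distributed under each action. The result is a sampled tree of the *type MDP*, whose states are the types. If $J$ is the optimal root value of the type MDP, Lemma A.1 gives

$$\mathbb E|Q_r(s_0,a_0)-J|\le\varepsilon. \tag{1}$$

### A.2 Proof of Theorem 4.2

**Step 1: reduction to a monotone function.** We use state rewards $R_u\in\{0,1\}$ that vanish at the root. In each case we construct, for every tape, a nondecreasing function $\Phi(R)\in[-H,H]$ with error at most $2\varepsilon$. It depends on at most $N$ coordinates, where $N$ is the number of calls on that tape.

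In cases 1 and 2, take $\Phi(R)=\max_{R'\le R}\hat Q(R')$.

In case 3, use four actions $(a,g)\in\{\pm1\}^2$, where $g$ does not affect transitions. For signs $\varsigma_u$, let $r_\varsigma(u,(a,g))=g\varsigma_uR_u$. The agent can choose $g=\varsigma_u$, so $r_\varsigma$ has the same optimal root value as $R$. Let $\Phi(R)$ be the average of $\hat Q(r_\varsigma)$ over all signs. This is convex and even in each $R_u\in[-1,1]$, hence nondecreasing on $[0,1]$.

**Step 2: the random task.** Let

$$h=\Big\lfloor\frac{\ell-4\log\ell}{\lambda}\Big\rfloor,\qquad m_j=\Big(\frac{\gamma^j}{\varepsilon\ell^4}\Big)^2\ge1\quad(j\le h).$$

Fix parameters $x\in[0,1/4]$ and $\theta\in[0,1]$. Each node $v$ with $1\le|v|\le h$ independently receives:

- independent $\mathcal N(0,\ell^{-2})$ variables $\xi_v,\eta_{v,+},\eta_{v,-}$, except that $\eta_{v,\pm}=0$ at depth $h$;
- a set $O_v$ of *open* actions, which contains both actions with probability $\theta$ and is otherwise a uniformly random singleton.

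At the root both actions are open and $\eta_{s_0,\pm}=x$. For $v\in\mathrm{ch}(v',a')$ with $|v|\le h$, put

$$\rho_{v,a}=\tfrac12+\eta_{v',a'}+\xi_v-\gamma\eta_{v,a}.$$

Each $u\in\mathrm{ch}(v,a)$ draws an independent bit whose mean is $\rho_{v,a}$ clipped to $[0,1]$. Its reward $R_u$ is this bit if all actions on the path to $u$ are open. All other rewards are zero.

Rewards are nonnegative, so some optimal policy of the type MDP uses only open actions. Along such a path the $\eta$ terms telescope:

$$\sum_{j=1}^h\gamma^{j+1}\rho_{v_j,a_j}=J_0+\gamma^2x+\sum_{j=1}^h\gamma^{j+1}\xi_{v_j},$$

where $J_0$ is a constant. Each $\xi_{v_j}$ has mean zero under every policy. Also, $|\rho_{v_j,a_j}-\frac12|$ is at most $\frac14$ plus the absolute values of five Gaussians of variance at most $\ell^{-2}$. Clipping therefore changes the expected return by $e^{-\Omega(\ell^2)}$. By (1), uniformly in the parameters,

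$$\mathbb E\,\Phi(R)=J_0+\gamma^2x+O(\varepsilon). \tag{2}$$

From now on, $x$ and $\theta$ are uniform on their intervals. We write $\mathbb E'$ for expectation with the tape fixed.

**Step 3: weights and defects.** Given $\rho$, $\theta$ and the tape, the mean of $\Phi$ is a nondecreasing Lipschitz function $\Psi(\rho)$. It is smooth unless some coordinate equals 0 or 1, which has probability zero. Define

$$W_v=\mathbb E'\big[(\partial_{\rho_{v,+}}+\partial_{\rho_{v,-}})\Psi\big]\ge0 .$$

The sum $W=\sum_{|v|=1}W_v$ is the average $x$-derivative of the mean of $\Phi$. Integrating over $x$ and using (2),

$$W\le8H,\qquad\mathbb EW=\gamma^2+O(\varepsilon). \tag{3}$$

Let $\Phi^{v}$, $\Phi^{v,+}$ and $\Phi^{v,-}$ be the values of $\Phi$ when $O_v$ is reset to $\{+,-\}$, $\{+\}$ and $\{-\}$. By monotonicity, $\Phi^v$ is the largest. Hence

$$\Delta_v=2\Phi^v-\Phi^{v,+}-\Phi^{v,-}\in[0,4H]$$

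bounds the difference between any two of the three. Put $d_v=\mathbb E'\Delta_v$.

Differentiating the product law of the $O_v$ shows that the $\theta$-derivative of the mean of $\Phi$ is the mean of $\frac12\sum_v\Delta_v$. The main terms in (2) do not involve $\theta$, so

$$\mathbb E\sum_vd_v=O(\varepsilon). \tag{4}$$

**Step 4: a few children cannot carry the weight.** Fix the tape, a node $v$ with $1\le|v|<h$, and a set $U$ of at most $m$ of its children. Let

$$S_a=\ell^2\Big(-\eta_{v,a}+\sum_{u\in U\cap\mathrm{ch}(v,a)}\xi_u\Big).$$

Gaussian integration by parts gives

$$\mathbb E'[\Phi(S_++S_-)]=\gamma W_v-\sum_{u\in\mathrm{ch}(v)\setminus U}W_u .$$

When $a$ is closed at $v$, the variables in $S_a$ affect no reward. Thus $S_a$ is independent of $\Phi^{v,-a}$, and

$$\mathbb E'[\Phi S_a]=\mathbb E'[(\Phi-\Phi^{v,-a})S_a]\le\mathbb E'[\Delta_v|S_a|].$$

The variable $S_a$ is a centred Gaussian with standard deviation at most $\ell\sqrt{m+1}$. Splitting at $\ell^2$ standard deviations yields

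$$\gamma W_v\le\sum_{u\in\mathrm{ch}(v)\setminus U}W_u+2\ell\sqrt{m+1}\,\big(\ell^2d_v+4He^{-\ell^4/2}\big). \tag{5}$$

**Step 5: counting.** Let $P=\prod_{j=1}^{h-1}m_j$, and consider a tape with $N<P$. Let $U_h$ be the set of depth-$h$ nodes with $W_v>0$. Each has a child on which $\Phi$ depends, so $|U_h|\le N$.

For $j=h-1,\dots,1$, let $U_j$ consist of the depth-$j$ nodes with more than $m_j$ children in $U_{j+1}$. Then $|U_1|\le N/P<1$, so $U_1$ is empty.

Let $X_j$ be the sum of $W_v$ over depth-$j$ nodes outside $U_j$. Then $X_1=W$ and $X_h=0$. Summing (5) over these nodes, with $U=U_{j+1}\cap\mathrm{ch}(v)$, gives

$$\gamma X_j\le X_{j+1}+2\ell\sqrt{m_j+1}\sum_{|v|=j}\big(\ell^2d_v+4He^{-\ell^4/2}\big).$$

Since $\gamma^{-j}\sqrt{m_j+1}\le\sqrt2/(\varepsilon\ell^4)$, iteration gives

$$W\le\frac{2\sqrt2}{\varepsilon\ell^3}\sum_v\big(\ell^2d_v+4He^{-\ell^4/2}\big).$$

By (4) and the size of the tree, the right side has expectation $O(1/\ell)$. By (3), it follows that $\Pr(N\ge P)\ge\gamma^2/(16H)$ for small $\varepsilon$. Finally,

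$$\log P=2\sum_{j=1}^{h-1}(\ell-4\log\ell-j\lambda)=\ell^2/\lambda-O(\ell\log\ell).\qquad∎$$

### A.3 Proof of Theorem 4.3

Place $3^d$ numbers $z_i$ at the leaves of a complete ternary tree, and give each internal node the median of its children. Denote the root value by $\mathrm{Med}_d$.

Call leaf $i$ *$\eta$-critical* if, at each of its ancestors, the two children off its path are neither both above $z_i+\eta$ nor both below $z_i-\eta$.

**Lemma A.2.** *Let $z_i=x_i+u_i$. Here the $x_i\in[-H,H]$ are i.i.d. with mean $\mu$, and the $u_i$ are independent of them and i.i.d. uniform on $[-2H,2H]$.*

1. *The value $\overline{\mathrm{Med}}_d$, obtained by clipping $\mathrm{Med}_d$ to $[-H,H]$, satisfies $\mathbb E|\overline{\mathrm{Med}}_d-\mu|\le\pi H(2/3)^d$.*
2. *The expected number of $\eta$-critical leaves is at most $C\big(1+(\eta/H)(3/2)^d\big)^3$, for an absolute constant $C$.*

*Proof.* The distribution function $G$ of $z_i$ is $1/(4H)$-Lipschitz, and $G(y)=\frac12+\frac{y-\mu}{4H}$ on $[-H,H]$. A node of height $t$ has distribution function $G_t$, where $G_0=G$ and $G_{t+1}=3G_t^2-2G_t^3$. So $G_t$ is $(3/2)^t/(4H)$-Lipschitz.

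Put $q_t=2G_t-1$, so that $q_{t+1}=(3q_t-q_t^3)/2$. For $0<|q_t|<1$, one step multiplies $q_t^2/(1-q_t^2)$ by

$$\frac{(3-q_t^2)^2}{(1-q_t^2)(4-q_t^2)}\ge\frac94 .$$

Therefore

$$1-q_t^2\le\frac1{1+(9/4)^tq_0^2}. \tag{6}$$

By symmetry of the recursion, $\Pr(|2G(\mathrm{Med}_d)-1|>q)\le1/(1+(9/4)^dq^2)$. Integrating in $q$ and using $|\overline{\mathrm{Med}}_d-\mu|\le2H|2G(\mathrm{Med}_d)-1|$ proves part 1.

For part 2, condition on $z_i$. The off-path pairs are independent. For $i$ to be critical, the pair at height $t$ must straddle $z_i$ or have a member within $\eta$ of it. This has probability at most $\frac12(1-q_t(z_i)^2)+(\eta/H)(3/2)^t$. As $|q_0(z_i)|$ is uniform, (6) bounds the expected count by

$$(3/2)^d\int_0^1\prod_{t<d}\Big[\frac1{1+(9/4)^tq^2}+\frac{2\eta}H(3/2)^t\Big]dq .$$

Suppose first that $(\eta/H)(3/2)^d\le1/10$. The second terms in the brackets are each at most $1/5$ and sum to at most $2/5$. Every factor with $(3/2)^tq\ge2$ is at most $4/9$. So the product is at most $e^{2/5}\min\{1,9/y^2\}$, where $y=(3/2)^dq$, and the expected count is at most 9.

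In general, a critical leaf is critical in each subtree containing it. Apply the preceding case at the largest height $d_0\le d$ that meets its hypothesis. This bounds the count by $9\cdot3^{d-d_0}$. If there is no such height, use $3^d$. Since $3\le(3/2)^3$, part 2 follows. ∎

Suppose now that each $z_i$ is known only to lie in an interval. Taking medians of lower and of upper endpoints gives an interval $[\mathrm{lo},\mathrm{hi}]$ for every node. Call a node *undecided at $y$* if $\mathrm{lo}\le y<\mathrm{hi}$. Call a leaf *live* if, for some $y$, it and all its ancestors are undecided at $y$. Shrinking intervals creates no new live leaves.

**Lemma A.3.** *If no leaf is live, the root interval is the point $\mathrm{Med}_d$. If all live leaves have intervals of length at most $w$, then every live leaf is $2w$-critical.*

*Proof.* A node undecided at $y$ has at most one child with $\mathrm{lo}>y$ and at most one with $\mathrm{hi}\le y$. Its remaining children, of which there is at least one, are undecided. Following these downward proves the first claim.

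For the second, take $y$ witnessing that leaf $i$ is live. Consider the nodes joined to the root by a path that is entirely undecided at $y$. The leaves among them are live, so their values lie within $w$ of $y$. By the preceding observation and induction on height, so do the values of all these nodes.

Every ancestor of $i$ thus has a value within $2w$ of $z_i$. It cannot have two children above $z_i+2w$, or two below $z_i-2w$. ∎

**The estimator.** Let $\alpha=(1+\gamma)/2$. For $1\le j\le k$, let $d(k,j)$ be the least integer $d$ with

$$(2/3)^d\le\frac{\alpha-\gamma}{2\pi|\mathcal A|}\,\alpha^k2^{j-k}.$$

We define random estimates $Y_k(s)\in[-H,H]$ of $V_r(s)$, starting from $Y_0=0$. For $j=1,\dots,k$, set

$$F_{k,j}(s)=\max_a\Big\{r(s,a)+\gamma\,\overline{\mathrm{Med}}_{d(k,j)}\big((Y_{j-1}(s'_i)+u_i)_i\big)\Big\},\qquad s'_i\sim p(\cdot|s,a).$$

Every successor, shift and recursive copy uses its own preassigned part of the tape.

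Start from $I_0=[-H,H]$. Let $I_j$ be the image of $[F_{k,j}-\delta_j,\,F_{k,j}+\delta_j]$ under clipping to $I_{j-1}$, where $\delta_j=H\alpha^j$ for $j<k$ and $\delta_k=0$. The intervals are nested, $I_j$ has length at most $2H\alpha^j$, and $I_k$ is a point. That point is $Y_k(s)$.

**Consistency.** Clipping a number to an interval takes the median of the number and the two endpoints. So all operations above are nondecreasing, and $Y_k$ is nondecreasing in $r$ on every tape.

**Error.** We show by induction that $\mathbb E|Y_k(s)-V_r(s)|\le H\alpha^k$. Write $V=V_r(s)$. Clipping is 1-Lipschitz, so

$$\mathrm{dist}(V,I_j)\le\mathrm{dist}(V,I_{j-1})+(|F_{k,j}-V|-\delta_j)^+.$$

By induction and Lemma A.2, $|F_{k,j}-V|$ is at most $\gamma H\alpha^{j-1}$ plus a nonnegative variable of mean at most $\pi H|\mathcal A|(2/3)^{d(k,j)}$. For $j<k$ the first term is at most $\delta_j$. Hence

$$\mathbb E|Y_k-V|\le\gamma H\alpha^{k-1}+(\alpha-\gamma)H\alpha^k\le H\alpha^k.$$

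**Cost.** Evaluate each median in $F_{k,j}$ as follows. First draw all its successors and shifts. In round $i=1,\dots,j-1$, compute the interval $I_i$ of $Y_{j-1}$ only at the currently live leaves. This takes one recursive evaluation of $F_{j-1,i}$ per live leaf. After the last round no leaf is live, so the median is known exactly.

By Lemma A.3, the leaves refined in round $i$ are $4H\alpha^{i-1}$-critical. Put $A=(2/\alpha)^3$. By Lemma A.2 their expected number is $O(A^{k-i})$, and the total number of leaves is $O(A^k)$.

Liveness is determined before round $i$, and the evaluations in that round use fresh parts of the tape. The worst-case expected cost $c(k,j)$ of $F_{k,j}$ therefore satisfies

$$c(k,j)\le CA^k+C\sum_{i=1}^{j-1}A^{k-i}c(j-1,i).$$

For a large enough constant $B$, induction on $j$ gives $c(k,j)\le A^{k-j}B^j$. Indeed, the right side is then at most

$$A^{k-j}B^j\cdot C\Big(\frac AB+\sum_{t\ge1}\Big(\frac{A^2}B\Big)^t\Big).$$

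So $Y_k$ costs at most $kB^k$ calls in expectation. Take the least $k\ge1$ with $H\alpha^k\le\varepsilon$, and use only the action $a_0$ at the top level.

For $\beta<\infty$, replace the maximum by the soft maximum. We used only that it is nondecreasing and 1-Lipschitz. ∎

## B Proofs for Entropy-Regularized RL

*Proof of Theorem 5.1.* Let $V_k\in[-H,H]$ be the soft value iterates from $V_0=0$, and put $\Lambda=2\beta H$. We construct unbiased estimates

$$\hat Z_k(s)\in[e^{-\Lambda},1]\ \text{ of }\ e^{\beta(V_k(s)-H)},\qquad \hat T_k(s)\in[0,1]\ \text{ of }\ \frac{V_k(s)+H}{2H}.$$

Start with $\hat Z_0=e^{-\beta H}$. Given the construction of $\hat Z_k$, draw $K\ge1$ with $\Pr(K=i)=(1-e^{-\Lambda})^i/(i\Lambda)$. From independent copies form

$$\hat T_k(s)=1-\prod_{i=1}^K\frac{1-\hat Z_k^{(i)}(s)}{1-e^{-\Lambda}}.$$

With $Z=\mathbb E\hat Z_k(s)$, its mean is $1-\sum_i(1-Z)^i/(i\Lambda)=1+\Lambda^{-1}\log Z$, as required.

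Next let $N$ be Poisson with mean $\gamma\Lambda$, conditioned to be positive. With independent successors $s'_{a,i}\sim p(\cdot|s,a)$ and independent copies of $\hat T_k$, set

$$\hat Z_{k+1}(s)=\sum_a\pi_0(a|s)e^{\beta(r(s,a)-1)}\Big[e^{-\gamma\Lambda}+(1-e^{-\gamma\Lambda})\prod_{i=1}^N\hat T_k(s'_{a,i})\Big].$$

By the Poisson generating function, the bracket has mean $\exp\big(\gamma\beta(\mathbb E_{s'}V_k(s')-H)\big)$. Since $1+\gamma H=H$, the estimate is unbiased. It lies in $[e^{-\Lambda},1]$ because $2\beta+\gamma\Lambda=\Lambda$.

Both formulas are nondecreasing in the rewards and in the earlier estimates, and the calls ignore the rewards. Since $K$ and $N$ have finite means, $\hat T_k$ has expected cost at most $C^k$.

Output $r(s_0,a_0)$ plus $\gamma$ times the average of $\lceil4H^2/\varepsilon^2\rceil$ independent copies of $2H\hat T_k(s')-H$, with $s'\sim p(\cdot|s_0,a_0)$. The output lies in $[-H,H]$ and has error at most $\varepsilon/2+H\gamma^k$. Taking $k=\lceil\log(2H/\varepsilon)/\lambda\rceil$ completes the proof. ∎

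## C The Lower Bound for Both Settings

*Proof of Theorem 5.2.* Use the hard environment of Section A.1, with

$$h=\lfloor\ell/(4\lambda)\rfloor,\qquad m=\lceil\varepsilon^{-1/3}\rceil .$$

Thus $\gamma^h\ge\varepsilon^{1/4}$.

**Step 1: the random task.** The parameters are $x\in[0,\frac18]$, $y_1,\dots,y_{h-1}\in[0,\frac1{8h}]$ and $w\in[0,\ell^{-4}]$. Give the nodes independent variables $t_v$, uniform on $[-1,1]$, and $\xi_v\sim\mathcal N(0,1)$.

For $1\le|v|<h$, set $r(v,a)=at_v/4$. A depth-$h$ node with path $v_1,a_1,\dots,a_{h-1},v_h$ pays, under either action,

$$z=x+\sum_{j=1}^{h-1}y_ja_jt_{v_j}+\sqrt w\sum_{j=1}^h\xi_{v_j}.$$

All other rewards are zero. In the type MDP, the two action values at a depth-$j$ node, $1\le j<h$, equal a common term plus $at_v(\frac14+\gamma^{h-j}y_j)$. Backward induction gives

$$J=\gamma^hx+\sum_{j=1}^{h-1}\frac{\gamma^j}\beta\,\mathbb E\log\cosh\big(\beta t(\tfrac14+\gamma^{h-j}y_j)\big),$$

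where $\beta^{-1}\log\cosh(\beta\,\cdot)$ means $|\cdot|$ if $\beta=\infty$. Hence

$$\partial_xJ=\gamma^h,\qquad\partial_{y_j}J\ge\kappa\gamma^h,\qquad\partial_wJ=0. \tag{7}$$

The estimator receives these rewards with $z$ clipped to $[-\frac12,\frac12]$. The Gaussian part of $z$ has variance $O(\ell^{-3})$ under any policy, and the rest is at most $\frac14$ in absolute value. The tree has $e^{O(\ell^2)}$ nodes. So the probability of any clipping, the expected largest amount clipped, and the effect of clipping on $J$ are all $e^{-\Omega(\ell^3)}$.

**Step 2: extension and smoothing.** Fix the tape. Then $\hat Q$ is convex and nondecreasing on $[-1,1]^{\mathcal S\times\mathcal A}$, with values in $[-H,H]$. On the half cube $[-\frac12,\frac12]^{\mathcal S\times\mathcal A}$, its subgradients are therefore nonnegative, with entries summing to at most $4H$.

Let $\Phi$ be the supremum of the supporting affine functions at points of the half cube. It agrees with $\hat Q$ there. On the whole space it is convex, nondecreasing and $4H$-Lipschitz in the maximum norm. We evaluate it at the unclipped rewards. By (1) and Step 1, uniformly in the parameters,

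$$\mathbb E\Phi=J+O(\varepsilon). \tag{8}$$

In Steps 3 and 4, replace $\Phi$ by its convolution with a smooth probability density supported within distance $\varepsilon$ of zero. This preserves all these properties and makes the second derivatives bounded. From now on the parameters are independent and uniform on their intervals.

**Step 3: consequences of accuracy.** Let $\partial_u$ differentiate in the direction that raises $z$ equally at all depth-$h$ nodes in the subtree of $u$. Put $W_u=\partial_u\Phi\ge0$. These random weights satisfy

$$W_v=\sum_{u\in\mathrm{ch}(v)}W_u\quad(|v|<h),\qquad W_{s_0}\le4H.$$

By (8) and the fundamental theorem of calculus, the average derivatives of $\mathbb E\Phi$ and $J$ in any parameter differ by $O(\varepsilon)$ divided by the length of its interval. The $w$-derivative of $\mathbb E\Phi$ is $\frac12\sum_u\mathbb E\,\partial_u^2\Phi$, by the heat equation. Thus (7) gives, for $1\le j<h$,

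$$\mathbb EW_{s_0}=\gamma^h+O(\varepsilon),\qquad\sum_{1\le|u|\le h}\mathbb E\,\partial_u^2\Phi=O(\ell^4\varepsilon), \tag{9}$$

$$\sum_{|v|=j}\sum_a a\,\mathbb E\Big[t_v\sum_{u\in\mathrm{ch}(v,a)}W_u\Big]\ge\kappa\gamma^h-O(h\varepsilon). \tag{10}$$

**Step 4: the weights must spread.** Let $U_{v,a}$ be the random set of the $m$ children in $\mathrm{ch}(v,a)$ with the largest weights, and let $B_{v,a}$ be their total weight. The remaining weight below depth $j$ is

$$L_j=\sum_{|v|=j}(W_v-B_{v,+}-B_{v,-}).$$

Let $\partial_{t_v}$ be the total derivative in $t_v$, including its effect on $z$. For fixed parameters this is a fixed direction in reward space, so convexity gives

$$|\partial_{t_v}W_u|\le(\partial^2_{t_v}\Phi)^{1/2}(\partial_u^2\Phi)^{1/2}.$$

For $t$ uniform on $[-1,1]$ and Lipschitz $f$, integration by parts gives $\mathbb E[tf(t)]=\mathbb E[\tau(t)f'(t)]$, where $\tau(t)=(1-t^2)/2\le\frac12$. In particular,

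$$\sum_{|v|=j}\mathbb E[\tau(t_v)\partial_{t_v}^2\Phi]=\mathbb E\sum_{|v|=j}t_v\partial_{t_v}\Phi\le H.$$

The last inequality holds because the directions $\partial_{t_v}$ at one depth have disjoint supports and entries of size at most $\frac14$.

The function $B_{v,a}$ is a maximum of finitely many smooth functions. Its $t_v$-derivative is almost everywhere $\sum_{u\in U_{v,a}}\partial_{t_v}W_u$. Integration by parts, Cauchy–Schwarz and (9) give

$$\begin{aligned}\sum_{|v|=j}\sum_a|\mathbb E[t_vB_{v,a}]|&\le\mathbb E\sum_{|v|=j}\sum_a\sum_{u\in U_{v,a}}\tau(t_v)(\partial^2_{t_v}\Phi)^{1/2}(\partial_u^2\Phi)^{1/2}\\&\le(2mH)^{1/2}\Big(\tfrac12\sum_{|u|=j+1}\mathbb E\,\partial_u^2\Phi\Big)^{1/2}=O(\ell^2\varepsilon^{1/3})=o(\gamma^h).\end{aligned}$$

The other children contribute at most $\mathbb EL_j$ to (10), since $W_u\ge0$ and $|t_v|\le1$. Therefore

$$\mathbb EL_j\ge(\kappa-o(1))\gamma^h\qquad(1\le j<h), \tag{11}$$

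uniformly in $j$ and in the smoothing radius.

Now let the radius tend to zero, viewing $\Phi$ as a convex function of $(t,z)$. This vector has a density, so $\Phi$ is almost surely differentiable at it. Gradients of pointwise convergent finite convex functions converge wherever the limit is differentiable (Rockafellar, 1970, Theorem 24.5). Both $L_j$ and $W_{s_0}$ are bounded and depend continuously on the gradient. So (11) and the first part of (9) hold for the unsmoothed $\Phi$.

**Step 5: spread weights require many calls.** Consider a run with $N$ calls in which no reward is clipped. We may assume $N\ge1$. Changing a reward that was not read leaves the run unchanged. Hence at most $N$ depth-$h$ nodes have positive weight.

If $W_{s_0}>0$, their normalized weights form a distribution of entropy at most $\log N$. A child of $v$ outside $U_{v,+}\cup U_{v,-}$ has weight at most $W_v/m$. The chain rule for entropy therefore gives

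$$W_{s_0}\log N\ \ge\sum_{|v|<h}\ \sum_{u\in\mathrm{ch}(v)}W_u\log\frac{W_v}{W_u}\ \ge\ \log m\sum_{j=1}^{h-1}L_j .$$

This also holds when $W_{s_0}=0$. Runs with clipping contribute $e^{-\Omega(\ell^3)}$ to the expectation of the right side.

Since $\log N\le\log(n/\varepsilon)+\varepsilon N/n$, taking expectations and using (9) and (11) gives

$$\big(\gamma^h+O(\varepsilon)\big)\log(n/\varepsilon)+4H\varepsilon\ \ge\ (\kappa-o(1))\,\gamma^h(h-1)\log m .$$

Divide by $\gamma^h\ge\varepsilon^{1/4}$. As $(h-1)\log m=(1+o(1))\,\ell^2/(12\lambda)$, the lower bound follows. Lemma 4.1 supplies the upper bound for fully consistent estimators. ∎
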